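\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\newtheorem*{sketch}{\bf Proof sketch}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Sbar}{\overline{\mathcal{S}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bA}{\bm{A}}
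\newcommand{\bB}{\bm{B}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bO}{\bm{\Omega}}
\newcommand{\ms}{m_{\rm s}}
\newcommand{\mw}{m_{\rm w}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\cost}{cost}

\begin{document}
\title{Two-Sided Sample Complexity Bounds for Stable Convex Recovery from Arbitrary I.I.D. Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Gaussian measurements, the sample complexity of convex recovery is a statistical dimension, and there are error bounds for the usual way of computing it. For most other ensembles only sufficient conditions are known. We prove two-sided bounds for every ensemble of i.i.d.\ rows whose second moment matrix is at most the identity. They concern stable recovery of a fixed signal with noise amplification $K$, and they match up to logarithmic factors, powers of $K$, and a change of $K$ by a constant factor. For $\ell_1$, $\ell_{1,2}$ and nuclear norm minimization, the sample complexity of $\ell_2$-stable recovery is given by a coherence parameter that involves a single measurement vector. The same holds for $\ell_1$ analysis, with an additional explicit factor that depends on the operator and the signal. For an arbitrary convex regularizer, we bound the error caused by letting each dual multiplier depend only on its own row. This determines the sample complexity of a weaker, direction-by-direction form of stability. The lower bounds do not apply to noiseless recovery without stability.
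\end{abstract}

\begin{IEEEkeywords}
sample complexity, error estimate, coherence, dual certificate, low-complexity models.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{} central task in compressed sensing is to predict how many random measurements a convex program needs. Let $\bx\in\R^n$ be a structured signal and let $f$ be a convex function that promotes its structure. We observe $\by$ with $\|\by-\bA\bx\|_2\le\zeta$ and solve
\begin{align}
\mathsf{P}_f:\quad \min_{\bz\in\R^n} f(\bz)\quad\mathrm{s.t.}\quad\|\by-\bA\bz\|_2\le\zeta .
\end{align}
The rows of $\bA\in\R^{m\times n}$ are $\ba_j^T/\sqrt m$, where $\ba_1,\ba_2,\dots$ are independent copies of a random vector $\ba$. Our only standing assumption on the ensemble is the normalization
\begin{align}\label{eq.norm}
\E\,\ba\ba^T\preceq\bm I .
\end{align}
It allows subsampled transforms with any sampling density, entrywise and rank-one measurements of matrices, and heavy-tailed rows with dependent entries.

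When $\ba$ is standard Gaussian, the phase transition of $\mathsf P_f$ occurs at the statistical dimension \cite{crpw,almt}
\begin{align}
\delta=\E\inf_{t\ge0}\dist^2(\bg,t\partial f(\bx)),\qquad \bg\sim\mathcal N(\bm 0,\bm I).
\end{align}
In practice one freezes the multiplier $t$, that is, one exchanges the infimum and the expectation \cite{stojnic}. The resulting error is studied in \cite{almt,foygel}. Daei, Haddadi, Amini and Lotz \cite{dhal} bound it for $\ell_1$ analysis and total variation (TV) in terms of a geometric parameter $\beta$. Such bounds certify that a computed number of measurements is necessary as well as sufficient.

For a general ensemble, there are many ways to compute a sufficient number of measurements, but they come without such a guarantee. This leads to the following questions.
\begin{enumerate}
\item Which quantity takes the place of $\delta$ for a general ensemble?
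\item Is there a coherence condition that is both necessary and sufficient?
\item How much is lost by freezing the multipliers of a dual certificate?
\end{enumerate}
We answer these questions for stable recovery, up to logarithmic factors.

\subsection{Motivation}
Take $f=\|\cdot\|_1$, an $s$-sparse signal, and i.i.d.\ normalized Student entries with $q>2$ degrees of freedom. For $s=1$, the Gaussian formula predicts order $\log n$ measurements. The coherence $\operatorname{ess\,sup}\|\ba\|_\infty^2$ is infinite. A direct use of the small-ball method asks for at least order $n^{1/(q-1)}$ measurements (Section~\ref{sec.related}). None of these is the right answer. For $s\le n/2$ and a sufficiently large fixed noise amplification, Proposition~\ref{prop.heavy} shows that the sample complexity is $s+\sqrt s\,n^{1/q}$ up to logarithmic factors. Hence the errors of the available computations can be powers of the dimension, even for i.i.d.\ entries.

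\subsection{Contributions}
Below, $K$ denotes the noise amplification. Two bounds are said to \emph{match} if they agree up to logarithmic factors, powers of $K$, and a change of $K$ by an absolute constant factor.
\begin{enumerate}
\item \textit{A necessary and sufficient coherence condition.} We define a parameter $\kappa(K)$ from the law of one row. For $\ell_1$, $\ell_{1,2}$ and nuclear norm minimization, it matches the sample complexity of $\ell_2$-stable recovery for every ensemble satisfying \eqref{eq.norm} and every nonzero signal (Theorem~\ref{thm.kappa}). For $\ell_1$ analysis, the lower bound loses a factor $\bar\beta^2$, where $\bar\beta$ is the upper bound on $\beta$ given in \cite{dhal}.
\item \textit{An error bound for frozen multipliers.} For every convex $f$, a dual certificate may be replaced by one in which each multiplier depends only on its own row. For a fixed accuracy, this multiplies the number of rows by $K^2$ and one logarithm (Theorem~\ref{thm.freeze}). The resulting formula matches the sample complexity of stability in each fixed direction (Theorem~\ref{thm.weak}). No parameter such as $\bar\beta$ appears, so this covers TV and all analysis operators.
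\item \textit{Limits of these statements.} We show by examples that the factor $K^2$ in the lower bound of Theorem~\ref{thm.kappa} is needed, that some logarithmic loss is needed, and that Theorem~\ref{thm.weak} does not extend to $\ell_2$ stability (Proposition~\ref{prop.limits}).
\end{enumerate}

\subsection{Notation}
Vectors and matrices are in boldface, $\|\bW\|$ is the operator norm, and $\mathbb B^n$, $\mathbb S^{n-1}$ are the Euclidean unit ball and sphere. For a random scalar or vector $X$, we put $\|X\|_{L_2}=(\E\|X\|_2^2)^{1/2}$. A \emph{multiplier} is a measurable function $\lambda:\R^n\to\R$, and we often write $\lambda$ for $\lambda(\ba)$. The indicator of a set $F$ is $\one_F$, and $y_\pm=\max\{\pm y,0\}$. The letter $C$ denotes absolute constants. Throughout, $K\ge1$ and $\inf\emptyset=\infty$.

\subsection{Outline}
Section~\ref{sec.geometry} collects the convex geometry that we need, and Section~\ref{sec.related} reviews earlier bounds. The main results are in Section~\ref{sec.main}, followed by examples in Section~\ref{sec.examples} and a conclusion in Section~\ref{sec.conclusion}. The main proofs are in the appendices.

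\section{Convex Geometry}\label{sec.geometry}
\subsection{Descent Cones}
Let $\D$ be the closure of the cone generated by $\{\bh: f(\bx+\bh)\le f(\bx)\}$, and let $\D^\circ$ be its polar. If $f$ is finite and $\bm 0\notin\partial f(\bx)$, then $\D^\circ=\cone(\partial f(\bx))$ \cite[Section 23]{rock}. The projection $\Pi$ onto $\D$ satisfies
\begin{align}\label{eq.moreau}
\bw-\Pi\bw\in\D^\circ,\qquad \dist^2(\bw,\D^\circ)=\|\Pi\bw\|_2^2=\langle\bw,\Pi\bw\rangle,\qquad \nabla\|\Pi\bw\|_2^2=2\Pi\bw .
\end{align}
It is also firmly nonexpansive: $\|\Pi\bw-\Pi\bw'\|_2^2\le\langle\Pi\bw-\Pi\bw',\bw-\bw'\rangle$.

\subsection{Stability}
\begin{defn}
The matrix $\bA$ is \emph{$K$-stable} if
\begin{align}\label{eq.strong}
\|\bh\|_2\le K\|\bA\bh\|_2\quad\text{for all }\bh\in\D .
\end{align}
It is \emph{$K$-stable in the direction} $\bz\in\mathbb S^{n-1}$ if
\begin{align}\label{eq.weak}
\langle\bz,\bh\rangle\le K\|\bA\bh\|_2\quad\text{for all }\bh\in\D .
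\end{align}
Let $\ms(K)$ be the smallest $m$ for which \eqref{eq.strong} has probability at least $1/2$. Let $\mw(K)$ be the smallest $m$ for which, for each fixed $\bz$, \eqref{eq.weak} has probability at least $1/2$. Clearly $\mw(K)\le\ms(K)$.
\end{defn}
Condition \eqref{eq.strong} is the usual bound on the minimum conic singular value \cite{crpw,bowling}. It implies that every solution $\widehat\bx$ of $\mathsf P_f$ obeys $\|\widehat\bx-\bx\|_2\le2K\zeta$. Likewise, \eqref{eq.weak} gives $\langle\bz,\widehat\bx-\bx\rangle\le2K\zeta$. In this paper, stable recovery always refers to these two conditions.

\subsection{Optimality Condition}
For $\bm\ell\in\R^m$, put $|\bm\ell|_m^2=\frac1m\sum_j\ell_j^2$ and $\bm S(\bm\ell)=\frac1m\sum_j\ell_j\ba_j$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq.cert}
\langle\bz,\bh\rangle\le|\bm\ell|_m\|\bA\bh\|_2+\dist(\bz-\bm S(\bm\ell),\D^\circ)\,\|\bh\|_2\qquad(\bh\in\D).
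\end{align}
\begin{lem}\label{lem.dual}
Condition \eqref{eq.weak} holds if and only if $\bz-\bm S(\bm\ell)\in\D^\circ$ for some $\bm\ell$ with $|\bm\ell|_m\le K$.
\end{lem}
\begin{proof}
The set $\{\bm S(\bm\ell):|\bm\ell|_m\le K\}+\D^\circ$ is closed and convex. Its support function equals $K\|\bA\bh\|_2$ on $\D$ and $+\infty$ elsewhere.
\end{proof}

\subsection{Low-Complexity Models}
Theorem~\ref{thm.kappa} concerns finite convex functions whose subdifferential has the form
\begin{align}\label{eq.struct}
\partial f(\bx)=\{\bv+\Lc\bW:\ \bW\in\R^{p\times p},\ \|\bW\|\le1\},\qquad\bv\notin\mathrm{range}(\Lc),
\end{align}
where $\Lc:\R^{p\times p}\to\R^n$ is linear. Let $\bz_0$ be the projection of $\bv$ onto $\mathrm{range}(\Lc)^\perp$, and put
\begin{align}
\bar\beta=\|\bv\|_2/\|\bz_0\|_2 .
\end{align}
All five models considered in \cite{dhal} have this form when $f(\bx)>0$.
\begin{itemize}
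\item \textbf{$\ell_1$, $\ell_1$ analysis and TV.} Let $f=\|\bO\,\cdot\|_1$ with $\bO\in\R^{p\times n}$, and let $\Sc$ be the support of $\bO\bx$. Take $\bv=\bO^T\sgn(\bO\bx)$ and $\Lc\bW=\bO_{\Sbar}^T(W_{ii})_{i\in\Sbar}$. Then $\bz_0$ is the vector of \cite[Proposition 2]{dhal}, and $\bar\beta$ is the bound of \cite[Remark 5]{dhal}. We have $\bar\beta=1$ if the rows of $\bO$ are orthogonal, in particular for $\ell_1$. For TV, $\bar\beta$ can grow with $n$.
\item \textbf{$\ell_{1,2}$.} The vector $\bv$ consists of the normalized nonzero blocks of $\bx$, and $p=n$. If the $b$th block of $\bx$ is zero, then $\Lc\bW$ agrees on that block with the $b$th column of $\bW$. It vanishes on the other blocks. Here $\bar\beta=1$.
\item \textbf{Nuclear norm.} The matrix $\bv$ is the partial isometry in the polar decomposition of the signal, and $p$ is its larger side length. The map $\Lc$ crops $\bW$ to the size of the signal and projects it onto the orthogonal complement of the tangent space. Again $\bar\beta=1$.
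\end{itemize}
Under \eqref{eq.struct}, we have $\D^\circ=\{t\bv+\Lc\bW:\|\bW\|\le t\}$. Consequently,
\begin{align}\label{eq.Lbound}
|\langle\Lc\bW,\bh\rangle|\le\|\bv\|_2\|\bW\|\qquad(\bh\in\D\cap\mathbb B^n).
\end{align}

\section{Related Works}\label{sec.related}
Two general approaches give sufficient numbers of measurements beyond the Gaussian case. The first is Gross's golfing scheme \cite{gross}, which builds a dual certificate from independent batches of rows.
\begin{result}\cite[Theorem 1.1]{ripless}\label{res.cp}
Let $f=\|\cdot\|_1$, let $\bx$ be $s$-sparse, and assume $\E\ba\ba^T=\bm I$ and $\|\ba\|_\infty^2\le\mu$. If $m\ge C(1+t)\mu s\log n$, then noiseless recovery succeeds with probability at least $1-5/n-e^{-t}$.
\end{result}
The second is Mendelson's small-ball method \cite{mendelson}.
\begin{result}\cite[Proposition 5.1]{bowling}\label{res.sb}
Let $T=\D\cap\mathbb S^{n-1}$ and $W_m=\E\sup_{\bh\in T}\langle\bh,m^{-1/2}\sum_{j\le m}\varepsilon_j\ba_j\rangle$, where the $\varepsilon_j$ are independent signs. For $\xi,t>0$, with probability at least $1-e^{-t^2/2}$,
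\begin{align}
\inf_{\bh\in T}\|\bA\bh\|_2\ge\xi\inf_{\bh\in T}\PP\{|\langle\ba,\bh\rangle|\ge2\xi\}-\frac{2W_m+\xi t}{\sqrt m}.
\end{align}
\end{result}

\subsection{Explanations}
Result~\ref{res.cp} has refinements that take the support and the sampling density into account \cite{ahpr,bbw}. For bounded orthonormal systems, restricted isometry estimates give \eqref{eq.strong} uniformly over sparse vectors \cite{rv,bourgain,haviv} and low-rank matrices \cite{liu}. These are all sufficient conditions. Result~\ref{res.sb} can also be loose. For Student entries and $s=1$, the largest entry of the matrix makes $W_m$ at least of order $(mn)^{1/q}/\sqrt m$. The bound is then void until $m$ has order $n^{1/(q-1)}$.

Converse results are known for particular classes of ensembles. The Gaussian threshold holds up to $o(n)$ for independent symmetric entries with enough moments \cite{ot}. Gaussian thresholds for basis pursuit with certain subsampled transforms are obtained in \cite{projection}. Failure for some heavy-tailed laws is shown in \cite{lm}, and dimension-dependent noise amplification in matrix completion and blind deconvolution is shown in \cite{ks}. Several of these works are sharper than ours in their own settings. We know of no earlier characterization that covers every ensemble satisfying \eqref{eq.norm}.

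\section{Main Results}\label{sec.main}
\subsection{A Single-Measurement Formula}
Assume \eqref{eq.struct}. To evaluate a multiplier $\lambda$, we split $\lambda\ba$ into a part that the subdifferential can absorb and a Euclidean remainder:
\begin{align}\label{eq.cost}
\cost(\lambda)=\inf_{\bB}\max\Big\{\E\|\lambda\ba-\Lc\bB\|_2^2,\ \|\bv\|_2^2\|\E\bB\bB^T\|,\ \|\bv\|_2^2\|\E\bB^T\bB\|,\ \|\bv\|_2\operatorname{ess\,sup}\|\bB\|\Big\}.
\end{align}
The infimum is over bounded measurable functions $\bB=\bB(\ba)\in\R^{p\times p}$. Our coherence parameter is
\begin{align}\label{eq.kappa}
\kappa(K)=\sup_{\bh\in\D\cap\mathbb S^{n-1}}\ \inf\big\{\cost(\lambda):\ \E\lambda^2\le K^2,\ \E\lambda\langle\ba,\bh\rangle\ge1\big\}.
\end{align}
Every expectation here is over one row. For fixed $\bh$ and a fixed bound on the cost, the constraints on $(\lambda,\bB)$ are convex.

\begin{thm}\label{thm.kappa}
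Assume \eqref{eq.norm} and \eqref{eq.struct}.
\begin{enumerate}
\item[(a)] (Necessity.) We have
\begin{align}\label{eq.nec}
\ms(K)\ge\mw(K)\ge\frac{\kappa(2K)}{576\,\bar\beta^2K^2}.
\end{align}
\item[(b)] (Sufficiency.) Let $0<\eta<1$. The matrix $\bA$ is $60K$-stable with probability at least $1-\eta$ whenever
\begin{align}\label{eq.suf}
m\ge CK^2\kappa(K)\log^6\!\big(9pK\kappa(K)/\eta\big).
\end{align}
\end{enumerate}
\end{thm}
Proof. See Appendices~\ref{app.nec} and~\ref{app.suf}.

\begin{rem}
For $\ell_1$, $\ell_{1,2}$ and the nuclear norm, $\bar\beta=1$. In these cases, every sufficient condition for $K$-stability, however it is proved, yields the bound $\kappa(2K)\le576K^2m$. Moreover, $\ms$ and $\mw$ match, so bounded certificates for each fixed direction already imply $\ell_2$ stability with polylogarithmically more rows when $K$ is fixed.
\end{rem}

\subsection{The Error of Freezing the Multipliers}
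Now let $\D$ be any closed convex cone. For $\bz\in\mathbb S^{n-1}$, define
\begin{align}
\Phi_m(\bz,K)&=\inf_{\E|\bm\ell|_m^2\le K^2}\Big\|\dist\Big(\bz-\frac1m\sum_{j=1}^m\ell_j(\ba_1,\dots,\ba_m)\,\ba_j,\ \D^\circ\Big)\Big\|_{L_2},\\
U_m(\bz,K)&=\inf_{\E\lambda^2\le K^2}\Big\|\dist\Big(\bz-\frac1m\sum_{j=1}^m\lambda(\ba_j)\,\ba_j,\ \D^\circ\Big)\Big\|_{L_2}.
\end{align}
In $\Phi_m$, the multipliers are chosen after the matrix is drawn. In $U_m$, a single function is chosen beforehand, so the certificate is a sum of i.i.d.\ vectors. Plainly $\Phi_m\le U_m\le1$. The next theorem is a counterpart, for general ensembles, of the error estimates in \cite{almt,foygel,dhal}.

\begin{thm}\label{thm.freeze}
Assume \eqref{eq.norm}. For every closed convex cone $\D$, every $\bz\in\mathbb S^{n-1}$ and all integers $m,M\ge1$,
\begin{align}\label{eq.freeze}
U_M(\bz,K)\le\Phi_m(\bz,K)+45K\sqrt{\frac{m\log(enM)}{M}} .
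\end{align}
\end{thm}
Proof. See Appendix~\ref{app.freeze}.

Let $u(K)$ be the smallest $M$ such that $U_M(\bz,K)\le3/4$ for all $\bz\in\mathbb S^{n-1}$.

\begin{thm}\label{thm.weak}
Assume \eqref{eq.norm}. For every closed convex cone $\D$,
\begin{align}\label{eq.two}
u(K)\le CK^2\,\mw(K)\log\big(enK\mw(K)\big),\qquad \mw(14K)\le C\,u(K)\log(en).
\end{align}
In addition, if $0<\eta<1$ and $m\ge Cu(K)\log(en/\eta)$, then $\D\cap\mathrm{null}(\bA)=\{\bm0\}$ with probability at least $1-\eta$.
\end{thm}
Proof. See Appendix~\ref{app.weak}.

\begin{rem}
The second bound in \eqref{eq.two} is proved by golfing. The first is its converse. For directional stability with fixed $K$, golfing with well-chosen multipliers is therefore optimal up to two logarithms, for every regularizer and ensemble.
\end{rem}

\begin{rem}
For Gaussian rows, take $\lambda=\langle\ba,\bz\rangle$. The vector inside $U_m$ then has the law of $(1-\chi^2/m)\bz+(\chi/m)(\bg-\langle\bg,\bz\rangle\bz)$, where $\chi^2$ is an independent chi-square variable with $m$ degrees of freedom. Hence $U_m(\bz,1)\le(\sqrt\delta+3)/\sqrt m$ and $u(1)\le C(\delta+1)$.
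\end{rem}

\section{Examples}\label{sec.examples}
\subsection{Evaluation of $\kappa$}
For $f=\|\bO\,\cdot\|_1$, replacing $\bB$ by its diagonal does not increase any term in \eqref{eq.cost}. Thus, with $\bb=\bb(\ba)$ indexed by $\Sbar$,
\begin{align}\label{eq.costl1}
\cost(\lambda)=\inf_{\bb}\max\Big\{\E\|\lambda\ba-\bO_{\Sbar}^T\bb\|_2^2,\ \|\bv\|_2^2\max_i\E b_i^2,\ \|\bv\|_2\operatorname{ess\,sup}\|\bb\|_\infty\Big\}.
\end{align}
In the setting of Result~\ref{res.cp}, take $\lambda=\langle\ba,\bh\rangle$ and $\bb=\lambda\ba_{\Sbar}$. Since $\|\bv\|_2^2=s$ and $\|\bh\|_1\le2\sqrt s$ on $\D\cap\mathbb S^{n-1}$, we get $\kappa(1)\le2\mu s$. Similarly, consider $d\times d$ signals of rank $r$ and isotropic measurement matrices with $\|\ba\|^2\le\mu d$. The same $\lambda$ with $\bB=\lambda\ba$ gives $\kappa(1)\le3\mu rd$. The classical coherence bounds thus come from one feasible point of \eqref{eq.kappa}. The next example uses both halves of Theorem~\ref{thm.kappa}.

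\begin{prop}\label{prop.heavy}
Let $f=\|\cdot\|_1$, and let $\bx$ have $s$ nonzero entries, $1\le s\le n/2$. Let the entries of $\ba$ be independent copies of a symmetric, atomless variable $\xi$ of unit variance. Assume $u^q\,\PP\{|\xi|>u\}\to c_0\in(0,\infty)$ as $u\to\infty$, where $q>2$. There is $K_0$, depending only on the law of $\xi$, such that for $K\ge K_0$,
\begin{align}
\kappa(K)\asymp s+\sqrt s\,n^{1/q}.
\end{align}
Consequently, for $K\ge60K_0$,
\begin{align}
s+\sqrt s\,n^{1/q}\ \lesssim\ \ms(K)\ \lesssim\ (s+\sqrt s\,n^{1/q})\log^6n .
\end{align}
The implied constants depend only on $K$ and the law of $\xi$.
\end{prop}
Proof. See Appendix~\ref{app.examples}.

For these ensembles, the Gaussian prediction for stable recovery is therefore correct up to logarithms when $s\ge n^{2/q}$. It is wrong by a power of $n$ when $s$ is polynomially smaller.

\subsection{Limits of the Main Results}
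\begin{prop}\label{prop.limits}
There are ensembles satisfying \eqref{eq.norm} with each of the following properties.
\begin{enumerate}
\item[(a)] For $f=\|\cdot\|_1$ and a signal with $s$ nonzero entries, $1\le s<n$, we have $\ms(4\sqrt s)\le Cs$, while $\kappa(K)\ge s^2$ for all $K$.
\item[(b)] For $f=\|\cdot\|_1$ and a signal of full support, $\kappa(1)\le n$, while $\ms(K)\ge C^{-1}n\log n$ for all $K$.
\item[(c)] For every $K$ there is $C_K$ such that, for all large $n$, some closed convex cone has $\mw(12)\le C_K$ and $\ms(K)\ge n/C_K$.
\end{enumerate}
\end{prop}
Proof. See Appendix~\ref{app.examples}.

Part (a) shows that the power of $K$ in \eqref{eq.nec} is optimal, and that $\kappa$ does not govern noiseless recovery. Part (b) shows that \eqref{eq.suf} needs a logarithm. Part (c) shows that $\mw$ cannot be replaced by $\ms$ in the second bound of \eqref{eq.two}.

\section{Conclusion}\label{sec.conclusion}
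We obtained upper and lower bounds on the sample complexity of stable recovery for arbitrary i.i.d.\ rows normalized by \eqref{eq.norm}. Up to logarithms and the stated losses in $K$, they determine $\ell_2$ stability for the standard models with bounded $\bar\beta$, and directional stability for all convex regularizers. We have not found the best power of the logarithm in \eqref{eq.suf}. A characterization of $\ell_2$ stability for TV that does not involve $\bar\beta$ is also left open.

\appendices
\section{Two Subsampling Inequalities}
The following facts are classical \cite{hoeffding,han}. For $F\ge0$, write $\Ent F=\E F\log(F/\E F)$.
\begin{lem}\label{lem.sub}
Let $F$ be a square-integrable symmetric function of $N$ i.i.d.\ variables, and let $F_k$ be its conditional expectation given the first $k$ of them.
\begin{enumerate}
\item[(a)] If $F$ is vector-valued, then $\E\|F_k-\E F\|_2^2\le\frac kN\E\|F\|_2^2$.
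\item[(b)] If $F\ge0$, then $\Ent F_k\le\frac kN\Ent F$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) For $j\ge1$, conditioning retains a fraction $\binom kj/\binom Nj\le k/N$ of the terms of order $j$ in the Hoeffding decomposition. These terms are orthogonal and have equal norms.

(b) Normalize $\E F=1$, so that $F$ is the density of an exchangeable law. By the chain rule, $\Ent F_k-\Ent F_{k-1}$ is the conditional relative entropy of one coordinate given $k-1$ others. By convexity of relative entropy, this is nondecreasing in $k$. So $k\mapsto\Ent F_k$ is convex and vanishes at $0$.
\end{proof}
We also use the following consequence of \eqref{eq.norm}: $\|\E\,g(\ba)\ba\|_2\le\|g(\ba)\|_{L_2}$ for every scalar function $g$.

\section{Proof of Theorem \ref{thm.kappa}(a)}\label{app.nec}
\begin{sketch}
We take the certificate of Lemma~\ref{lem.dual} and bound its scale $t$ by testing against $\bz_0$, following \cite{foygel,dhal}. We then condition on one row, which is H\'ajek's projection \cite{hajek}. The influence of this row on the other multipliers is small in Euclidean norm, and it goes into the first term of \eqref{eq.cost}.
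\end{sketch}
Let $m=\mw(K)<\infty$, fix $\bh\in\D\cap\mathbb S^{n-1}$, and put $\be=\bz_0/\|\bz_0\|_2$. Let $\mathcal E$ be the event that $\bA$ is $K$-stable in the direction $\bh$ and $\|\bA\be\|_2\le2$. By Markov's inequality, $\pi:=\PP(\mathcal E)\ge1/4$.

On $\mathcal E$, Lemma~\ref{lem.dual} gives a triple $(\bm\ell,t,\bW)$ with $|\bm\ell|_m\le K$, $\|\bW\|\le t$ and
\begin{align}\label{eq.identity}
\one_{\mathcal E}\bh-\bm S(\bm\ell)=t\bv+\Lc\bW .
\end{align}
Such triples form a closed convex set, and we take the one of least Euclidean norm. Outside $\mathcal E$ we take the zero triple, so \eqref{eq.identity} always holds. This choice is measurable. Permuting the rows permutes $\bm\ell$ and leaves $t$ and $\bW$ unchanged. In particular, $\E\ell_j^2\le\pi K^2$ for every $j$. Taking the inner product of \eqref{eq.identity} with $\be$ gives $t\|\bz_0\|_2\le1+2K$. Hence
\begin{align}
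\|\bW\|\le t\le t_0:=3K/\|\bz_0\|_2 .
\end{align}

For a function $F$ of the rows, put $(\mathsf HF)(\ba)=m(\E[F\mid\ba_1=\ba]-\E F)$. If $F$ is symmetric, Lemma~\ref{lem.sub}(a) gives $\|\mathsf HF\|_{L_2}\le\sqrt m\|F\|_{L_2}$. Define
\begin{align}
\lambda_0(\ba)=\E[\ell_1\mid\ba_1=\ba],\qquad\chi(\ba_1,\ba_2)=\E[\ell_2\mid\ba_1,\ba_2]-\lambda_0(\ba_2).
\end{align}
Separating the first row from the others, we obtain
\begin{align}
\mathsf H\bm S(\bm\ell)=\lambda_0\ba-\E\lambda_0\ba+\bm r,\qquad\bm r(\ba)=(m-1)\E_{\ba_2}[\chi(\ba,\ba_2)\ba_2],
\end{align}
where $\bm r=\bm 0$ if $m=1$. Given $\ba_2$, the variable $\ell_2$ is symmetric in the other $m-1$ rows. Lemma~\ref{lem.sub}(a) therefore gives $(m-1)\E\chi^2\le K^2$, and so
\begin{align}
\E\|\bm r\|_2^2\le(m-1)^2\E\chi^2\le mK^2 .
\end{align}
Apply $\mathsf H$ to \eqref{eq.identity} and put $\bB_0=-\mathsf H\bW$. This gives
\begin{align}
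\lambda_0\ba-\Lc\bB_0=\E\lambda_0\ba-\bm r+(\mathsf H\one_{\mathcal E})\bh-(\mathsf Ht)\bv .
\end{align}
The $L_2$ norm of the right-hand side is at most $K+\sqrt m(K+1+t_0\|\bv\|_2)\le6\bar\beta K\sqrt m$. Also $\|\bB_0\|\le2mt_0$. Applying Lemma~\ref{lem.sub}(a) to $\bW^T\bm u$ and $\bW\bm u$ for unit vectors $\bm u$ shows that $\|\E\bB_0\bB_0^T\|$ and $\|\E\bB_0^T\bB_0\|$ are at most $mt_0^2$.

Finally, the right-hand side of \eqref{eq.identity} lies in $\D^\circ$. Hence $\E\lambda_0\langle\ba,\bh\rangle=\E\langle\bm S(\bm\ell),\bh\rangle\ge\pi$. The multiplier $\lambda=\lambda_0/\pi$ therefore satisfies $\E\lambda\langle\ba,\bh\rangle\ge1$ and $\E\lambda^2\le K^2/\pi\le4K^2$. With $\bB=\bB_0/\pi$, all four terms of \eqref{eq.cost} are at most $576\bar\beta^2K^2m$. This proves \eqref{eq.nec}. \qed

\section{Proof of Theorem \ref{thm.kappa}(b)}\label{app.suf}
\begin{sketch}
The multiplier depends on $\bh$ in an uncontrolled way, while \eqref{eq.strong} must hold for all $\bh$ at once.
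\begin{enumerate}
\item We split each multiplier into dyadic level sets. Decompositions by magnitude are also used in \cite{bourgain,haviv}.
\item On one fixed set, a truncated empirical process is controlled as in the small-ball method.
\item Up to a small error, a set is determined by its trace on a short sample. So few sets need to be considered. This adapts Dudley's packing argument \cite{dudley}.
\item Higher levels concentrate less well, but they have proportionally smaller entropy. A union bound then works at every level.
\end{enumerate}
\end{sketch}
Assume $\kappa(K)<\infty$, and let $T=\D\cap\mathbb S^{n-1}$. For a measurable set $F\subset\R^n$, write $\nu(F)=\PP\{\ba\in F\}$. By \eqref{eq.Lbound} and \eqref{eq.cost}, for $\bh\in T$,
\begin{align}\label{eq.tail}
\E\,\one_F(\ba)|\lambda\langle\ba,\bh\rangle|\le\sqrt{\cost(\lambda)\nu(F)}+\cost(\lambda)\nu(F).
\end{align}
Taking $F=\R^n$ shows that $\kappa(K)>1/3$. Put
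\begin{align}
\kappa=3\kappa(K),\qquad L=\log(3pK\kappa/\eta),\qquad\mathcal T=\{2^k:\ k\in\mathbb Z,\ 1/4\le2^k\le8K\sqrt\kappa\}.
\end{align}
Let $J=|\mathcal T|\le CL$ and $\epsilon=1/(48J)$. For $\tau\in\mathcal T$, let $\mathcal F_\tau$ be the family of sets $F$ with $\tau^2\nu(F)\le K^2$ and $\cost(\tau\one_F)<\kappa$. For $F\in\mathcal F_\tau$ and $\bh\in T$, define
\begin{align}
\psi_{\tau,F,\bh}(\ba)=\min\{\tau\one_F(\ba)|\langle\ba,\bh\rangle|,\,2\tau^2\},\qquad\Psi_{\tau,F}(\bh)=\E\psi_{\tau,F,\bh}(\ba).
\end{align}
Let $\Psi^N_{\tau,F}(\bh)$ be the corresponding average over $N$ independent rows. In this appendix, $\|\cdot\|_T$ is the supremum norm on $T$.

\textit{Step 1: level sets.} Fix $\bh\in T$ and put $y=\langle\ba,\bh\rangle$, so $\E y^2\le1$. Choose $\lambda$ with $\E\lambda^2\le K^2$, $\E\lambda y\ge1$ and $\cost(\lambda)<\kappa$. Let $F_\tau=\{\tau\le|\lambda|<2\tau\}$. Multiplying a multiplier by a function bounded by $1$ in absolute value cannot increase its cost, since $\bB$ can be multiplied by the same function. Hence $F_\tau\in\mathcal F_\tau$.

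The set $\{|\lambda|<1/4\}$ contributes at most $1/4$ to $\E|\lambda y|$. The set $\{|\lambda|\ge8K\sqrt\kappa\}$ has probability at most $1/(64\kappa)$, so by \eqref{eq.tail} it also contributes at most $1/4$. It follows that $\sum_\tau\E\tau\one_{F_\tau}|y|\ge1/4$. The sets $F_\tau$ are disjoint, and $(\tau|y|-2\tau^2)_+\le y^2/8$. Therefore
\begin{align}\label{eq.levels}
\sum_{\tau\in\mathcal T}\Psi_{\tau,F_\tau}(\bh)\ge\frac18,\qquad\sum_{\tau\in\mathcal T}\tau^2\nu(F_\tau)\le K^2 .
\end{align}

\textit{Step 2: one fixed set.} We use the matrix Bernstein inequality \cite[Theorem 6.1.1]{troppbook}. It states that independent centered $p\times p$ matrices $\bm X_j$ with $\|\bm X_j\|\le b$ satisfy
\[
\E\Big\|\sum_j\bm X_j\Big\|\le\sqrt{2V\log(2p)}+\frac b3\log(2p),
\]
where $V$ is the larger of $\|\sum_j\E\bm X_j\bm X_j^T\|$ and $\|\sum_j\E\bm X_j^T\bm X_j\|$. Let $F\in\mathcal F_\tau$ and $N\ge\kappa L$. Split $\tau\one_F\ba$ as in \eqref{eq.cost}, and apply \eqref{eq.Lbound} to the part $\Lc\bB$. With independent signs $\varepsilon_j$,
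\begin{align}
\E\sup_{\bh\in T}\Big|\frac1N\sum_{j\le N}\varepsilon_j\tau\one_F(\ba_j)\langle\ba_j,\bh\rangle\Big|\le\sqrt{\frac\kappa N}+\sqrt{\frac{2\kappa L}N}+\frac{\kappa L}{3N}\le3\sqrt{\frac{\kappa L}N}.
\end{align}
The map $u\mapsto\min\{|u|,2\tau^2\}$ is $1$-Lipschitz and vanishes at $0$. Symmetrization and the contraction principle \cite[Lemma 6.3, Theorem 4.12]{lt} each cost a factor $2$. Thus
\begin{align}\label{eq.onefixed}
\E\|\Psi^N_{\tau,F}-\Psi_{\tau,F}\|_T\le12\sqrt{\kappa L/N}.
\end{align}

\textit{Step 3: few sets matter.} Fix $N=\lceil96^2\kappa L/\epsilon^2\rceil$, so that \eqref{eq.onefixed} is at most $\epsilon/8$. Put $d_\tau=4NK^2/\tau^2$. Call a sample of $N$ rows \emph{good for} $F$ if $\|\Psi^N_{\tau,F}-\Psi_{\tau,F}\|_T\le\epsilon/2$ and at most $d_\tau$ of its rows lie in $F$. By Markov's inequality, each requirement fails with probability at most $1/4$.

Take $Q$ sets in $\mathcal F_\tau$ whose functions $\Psi_{\tau,F}$ are pairwise more than $\epsilon$ apart in $\|\cdot\|_T$. By averaging, some sample is good for at least $Q/2$ of them. No two of these sets contain the same rows of that sample, since their empirical functions would then coincide. Counting subsets of size at most $d_\tau$ gives
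\begin{align}
Q\le Q_\tau:=2(N+1)^{d_\tau}.
\end{align}
A maximal separated family therefore partitions $\mathcal F_\tau$ into at most $Q_\tau$ cells of diameter at most $2\epsilon$. In each cell, choose a representative at which $\tau^2\nu(\cdot)$ is within $\epsilon$ of its infimum over the cell. Every $F\in\mathcal F_\tau$ then has a representative $F'$ with
\begin{align}\label{eq.rep}
\|\Psi_{\tau,F'}-\Psi_{\tau,F}\|_T\le2\epsilon,\qquad\tau^2\nu(F')\le\tau^2\nu(F)+\epsilon .
\end{align}
The representatives are deterministic.

\textit{Step 4: union bound.} Put $x_\tau=\log(2JQ_\tau/\eta)$. Since $\log(N+1)\le CL$ and $\tau^2\le64K^2\kappa$,
\begin{align}\label{eq.balance}
\tau^2x_\tau\le CL(\tau^2+NK^2)\le CK^2NL .
\end{align}
Bousquet's inequality \cite{bousquet} has the following form. Consider a separable class of functions with values in $[0,b]$ and second moments at most $\sigma^2$. Let $Z$ be the supremum over the class of the mean minus the average over $m$ samples. Then $Z\le2\E Z+\sqrt{2\sigma^2x/m}+2bx/m$ with probability at least $1-e^{-x}$.

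For a representative $F'$, we apply this to $\{\psi_{\tau,F',\bh}:\bh\in T\}$ with $b=2\tau^2$, $\sigma^2=\tau^2$ and $x=x_\tau$. Let $\nu_m$ be the empirical law of $\ba_1,\dots,\ba_m$. Bernstein's inequality also gives $\nu_m(F')\le2\nu(F')+2x_\tau/m$ with probability at least $1-e^{-x_\tau}$.

Condition \eqref{eq.suf} ensures that $m\ge CK^2NL/\epsilon^2$ with a sufficiently large constant. By \eqref{eq.onefixed} with $m$ in place of $N$, and by \eqref{eq.balance}, the following holds with probability at least $1-\eta$ for all levels and all representatives:
\begin{align}\label{eq.good}
\Psi^m_{\tau,F'}\ge\Psi_{\tau,F'}-\epsilon\ \text{ on }T,\qquad\tau^2\nu_m(F')\le2\tau^2\nu(F')+\epsilon .
\end{align}

Assume \eqref{eq.good}, and take any $\bh\in T$. Let $F'_\tau$ represent the set $F_\tau$ of Step 1, and put $\Lambda=\sum_\tau\tau\one_{F'_\tau}$. The levels are dyadic, so $\Lambda^2\le4\sum_\tau\tau^2\one_{F'_\tau}$ even if the representatives overlap. From \eqref{eq.levels}, \eqref{eq.rep} and \eqref{eq.good},
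\begin{align}
\sum_\tau\Psi^m_{\tau,F'_\tau}(\bh)\ge\frac18-3J\epsilon=\frac1{16},\qquad\frac1m\sum_j\Lambda(\ba_j)^2\le4(2K^2+3J\epsilon)\le12K^2 .
\end{align}
Therefore $\frac1{16}\le\frac1m\sum_j\Lambda(\ba_j)|\langle\ba_j,\bh\rangle|\le\sqrt{12}\,K\|\bA\bh\|_2$. Since $16\sqrt{12}<60$, the proof is complete. \qed

\section{Proof of Theorem \ref{thm.freeze}}\label{app.freeze}
\begin{sketch}
From the best frozen certificate on $M$ rows, we build a random vector in $\D$ that obstructs every certificate on $m$ rows.
\begin{enumerate}
\item The projected residual responds to each of its own rows with a known sign.
\item We average out all but $m$ rows. An entropy bound shows that the response rarely falls far below its mean.
\item The response may still be far above its mean. A one-sided least squares problem removes this excess, by a leave-one-out argument in the spirit of \cite{be}.
\item We insert the resulting vector in \eqref{eq.cert}.
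\end{enumerate}
\end{sketch}
Put $\theta=m/M$ and $L=\log(enM)$. Since $U_M\le1$, we may assume $\theta\le1/2$.

\textit{Preparation.} Let $\widetilde\ba_j=\ba_j$ if $\|\ba_j\|_2^2\le nM$, and let $\widetilde\ba_j=\bm0$ otherwise. Put $\rho=1/(2m)$. Let $\omega_j\in\{0,1\}$ be independent of each other and of the rows, with $\PP\{\omega_j=0\}=\rho$. The vectors $\bb_j=\omega_j\widetilde\ba_j$ are bounded, satisfy \eqref{eq.norm}, and vanish with probability at least $\rho$. Put $K'=K/\sqrt{1-\rho}\le\sqrt2K$. Among multipliers with $\E\lambda(\bb_1)^2\le K'^2$, choose one that minimizes
\begin{align}
\alpha=\|\bh\|_{L_2},\qquad\text{where}\quad\bh=\Pi\Big(\bz-\frac1M\sum_{j=1}^M\lambda(\bb_j)\bb_j\Big).
\end{align}
A minimizer exists, because this is a continuous convex function on a ball of a Hilbert space. The multiplier $(1-\rho)\lambda(\ba)\one_{\{\|\ba\|_2^2\le nM\}}$ has $L_2$ norm at most $K$. Jensen's inequality over the $\omega_j$ therefore gives $U_M(\bz,K)\le\alpha$. It remains to bound $\alpha$, and we may assume $\alpha\ge K'/M$.

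Let $\bmu=\E\bh$ and $t(\bb)=\langle\bb,\E[\bh\mid\bb_1=\bb]\rangle$. By \eqref{eq.moreau}, the gradient of $\alpha^2$ with respect to $\lambda$ is $-2t$. Hence either $t=0$ almost surely or $\lambda=K't/\|t(\bb_1)\|_{L_2}$. In both cases $\lambda t\ge0$. Since $t(\bm0)=0$, we also have
\[
\E\lambda(\bb_1)t(\bb_1)=K'\|t(\bb_1)\|_{L_2}=K\|t(\widetilde\ba_1)\|_{L_2}.
\]
Using \eqref{eq.moreau} again,
\begin{align}\label{eq.value}
\alpha^2=\langle\bz,\bmu\rangle-K\|t(\widetilde\ba_1)\|_{L_2}.
\end{align}

\textit{Step 1: the response has a sign.} Let $\bh^0$ be $\bh$ with $\bb_1$ replaced by $\bm0$, and put $\bmu^0=\E\bh^0=\E[\bh\mid\bb_1=\bm0]$. Lemma~\ref{lem.sub}(a) with $k=1$ gives $\rho\|\bmu^0-\bmu\|_2^2\le\alpha^2/M$. Thus
\begin{align}\label{eq.mu}
\|\bmu^0-\bmu\|_2^2\le2\theta\alpha^2,\qquad\|\bmu^0\|_2\le2\alpha .
\end{align}
Let $\sigma_j\in\{\pm1\}$ be the sign of $\lambda(\bb_j)$, with $\sigma_j=1$ at zero. Put $R=\sigma_1\langle\bb_1,\bh^0-\bh\rangle$. Firm nonexpansiveness gives
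\begin{align}\label{eq.firm}
\|\bh^0-\bh\|_2^2\le|\lambda(\bb_1)|R/M .
\end{align}
So $R\ge0$ when $\lambda(\bb_1)\ne0$, and otherwise $\bh^0=\bh$ and $R=0$. The conditional mean $\bar R=\E[R\mid\bb_1]$ satisfies
\begin{align}\label{eq.Rbar}
0\le\bar R=\sigma_1\big(\langle\bb_1,\bmu^0\rangle-t(\bb_1)\big)\le|\langle\bb_1,\bmu^0\rangle| ,
\end{align}
where the last step uses $\sigma_1t(\bb_1)\ge0$. Hence $\E\bar R^2\le4\alpha^2$. By \eqref{eq.firm}, $\E\|\bh^0-\bh\|_2^2\le2K'\alpha/M\le2\alpha^2$. It follows that
\begin{align}\label{eq.crude}
\E\|\bh^0\|_2^2\le6\alpha^2,\qquad\E R^2\le2nM\alpha^2 .
\end{align}

\textit{Step 2: subsampling.} Let $\bh'\in\D$ and $R'$ be the conditional expectations of $\bh$ and $R$ given $\bb_1,\dots,\bb_m$. Lemma~\ref{lem.sub}(a) and \eqref{eq.mu} give $\E\|\bh'-\bmu^0\|_2^2\le6\theta\alpha^2$. Define $Y_j(\bw)=\sigma_j(\langle\bb_j,\bw\rangle-t(\bb_j))$. Then
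\begin{align}\label{eq.split}
Y_1(\bh')=\sigma_1\big\langle\bb_1,\E[\bh^0\mid\bb_2,\dots,\bb_m]-\bmu^0\big\rangle+(\bar R-R').
\end{align}
The first term has second moment at most $6\theta\alpha^2$. This follows from independence, \eqref{eq.norm}, \eqref{eq.crude} and Lemma~\ref{lem.sub}(a), because $(m-1)/(M-1)\le\theta$.

For the second term, use $(1-u)_+^2\le2(u\log u-u+1)$ with $u=R'/\bar R$. The term vanishes where $\bar R=0$. Given $\bb_1$, the variable $R$ is symmetric in the other rows. Lemma~\ref{lem.sub}(b) and Jensen's inequality give
\begin{align}
\E[(\bar R-R')_+^2\mid\bb_1]&\le2\bar R\Ent(R'\mid\bb_1)\le2\theta\bar R\Ent(R\mid\bb_1)\nonumber\\
&\le2\theta\bar R^2\log\frac{\E[R^2\mid\bb_1]}{\bar R^2}\le2\theta\Big(\frac{\E[R^2\mid\bb_1]}{nM}+\bar R^2\log(nM)\Big).
\end{align}
The expectation of the last expression is at most $8L\theta\alpha^2$. By \eqref{eq.split}, $\E Y_1(\bh')_+^2\le28L\theta\alpha^2$.

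\textit{Step 3: removing the excess.} Let $\bw$ be the unique minimizer in
\begin{align}\label{eq.V}
V=\min_{\bm u\in\D}\ \|\bm u-\bmu^0\|_2^2+\frac1m\sum_{j=1}^mY_j(\bm u)_+^2 .
\end{align}
Testing with $\bh'$ gives $\E V\le34L\theta\alpha^2$. Let $\bw^{(1)}$ be the minimizer when the term $j=1$ is deleted. It is independent of $\bb_1$, and $\|\bw^{(1)}-\bmu^0\|_2^2\le V$.

We claim that $Y_1(\bw)_-\le Y_1(\bw^{(1)})_-$. Otherwise $Y_1(\bw)<0$ and $\bw\ne\bw^{(1)}$. A small move from $\bw$ towards $\bw^{(1)}$ would keep the term $j=1$ at zero and strictly decrease the rest of \eqref{eq.V}. This contradicts minimality.

By \eqref{eq.Rbar},
\[
Y_1(\bw^{(1)})=\sigma_1\langle\bb_1,\bw^{(1)}-\bmu^0\rangle+\bar R\ge-|\langle\bb_1,\bw^{(1)}-\bmu^0\rangle| .
\]
Hence $\E Y_1(\bw)_-^2\le\E\|\bw^{(1)}-\bmu^0\|_2^2\le\E V$. The same holds for every $j\le m$, and so
\begin{align}\label{eq.twosided}
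\E\Big[\|\bw-\bmu^0\|_2^2+\frac1m\sum_{j=1}^m\big(\langle\bb_j,\bw\rangle-t(\bb_j)\big)^2\Big]\le2\E V\le68L\theta\alpha^2 .
\end{align}

\textit{Step 4: comparison with an arbitrary certificate.} The event $\omega_1=\dots=\omega_m=1$ has probability at least $1/2$. Conditioning on it shows that \eqref{eq.twosided} holds, with $136$ in place of $68$, when each $\bb_j$ is replaced by $\widetilde\ba_j$. Let $\mathcal G$ be the event that $\widetilde\ba_j=\ba_j$ for all $j\le m$. By Markov's inequality, $\PP(\mathcal G)\ge1-\theta$. Put
\[
\widehat\bw=\one_{\mathcal G}\,\bw(\widetilde\ba_1,\dots,\widetilde\ba_m)\in\D,\qquad\epsilon=15\alpha\sqrt{L\theta}.
\]
Using \eqref{eq.mu}, $\|\bmu\|_2\le\alpha$ and $\sqrt{136}+\sqrt2+1<15$, we obtain
\begin{align}
\|\widehat\bw-\bmu\|_{L_2}\le\epsilon,\qquad\|\bA\widehat\bw\|_{L_2}\le\|t(\widetilde\ba_1)\|_{L_2}+\epsilon .
\end{align}
Let $\bm\ell$ be admissible in the definition of $\Phi_m$, with value $r\le1$. Apply \eqref{eq.cert} to $\widehat\bw$ and take expectations:
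\begin{align}
\langle\bz,\bmu\rangle-\epsilon\le K\big(\|t(\widetilde\ba_1)\|_{L_2}+\epsilon\big)+r(\alpha+\epsilon).
\end{align}
By \eqref{eq.value}, this gives $\alpha^2\le r\alpha+3K\epsilon$, that is, $\alpha\le r+45K\sqrt{L\theta}$. Taking the infimum over $\bm\ell$ proves \eqref{eq.freeze}. \qed

\section{Proof of Theorem \ref{thm.weak}}\label{app.weak}
Let $m=\mw(K)<\infty$ and fix $\bz$. Use the least-norm certificate of Lemma~\ref{lem.dual} when \eqref{eq.weak} holds, and $\bm\ell=\bm0$ otherwise. This shows that $\Phi_m(\bz,K)\le1/\sqrt2$. By Theorem~\ref{thm.freeze}, $U_M(\bz,K)\le3/4$ for $M=\lceil CK^2m\log(enKm)\rceil$. This is the first bound in \eqref{eq.two}.

For the remaining claims, we use a conic version of golfing \cite{gross}. Let $M=u(K)<\infty$ and $\gamma=4/5$. Choose nearly optimal multipliers on a fine finite net of the sphere, and extend by homogeneity. This gives a measurable choice $\bz\mapsto\lambda_{\bz}$ with $\|\lambda_{\bz}\|_{L_2}\le K\|\bz\|_2$, whose $L_2$ residual on $M$ rows is at most $\gamma\|\bz\|_2$.

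Let $J$ be the least integer with $200n\gamma^{2J}\le\eta$, and let $m\ge JM$. Take disjoint batches $I_1,\dots,I_J$ of $M$ rows each. Starting from a unit vector $\bz^0=\bz$, put
\begin{align}
\bm S_i=\frac1M\sum_{j\in I_i}\lambda_{\bz^{i-1}}(\ba_j)\ba_j,\qquad\bz^i=\Pi(\bz^{i-1}-\bm S_i).
\end{align}
By independence of the batches, $\|\bz^i\|_{L_2}\le\gamma^i$. By \eqref{eq.moreau}, $\bz-\sum_i\bm S_i-\bz^J\in\D^\circ$. Moreover, $\sum_i\bm S_i=\bm S(\bm\ell)$, where $\|\ell_j\|_{L_2}\le(m/M)K\gamma^{i-1}$ for $j\in I_i$ and the unused rows have $\ell_j=0$.

Average this certificate over all orderings of the $m$ rows. A given row falls in batch $i$ for a fraction $M/m$ of the orderings. Its averaged multiplier therefore has $L_2$ norm at most $K\sum_i\gamma^{i-1}\le5K$. By convexity, the $L_2$ residual remains at most $\gamma^J$. Thus \eqref{eq.cert} provides nonnegative random variables $X_{\bz},Y_{\bz}$ with
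\begin{align}\label{eq.XY}
\langle\bz,\bh\rangle\le X_{\bz}\|\bA\bh\|_2+Y_{\bz}\|\bh\|_2\quad(\bh\in\D),\qquad\|X_{\bz}\|_{L_2}\le5K,\quad\|Y_{\bz}\|_{L_2}\le\gamma^J .
\end{align}
Apply this to the $2n$ signed coordinate vectors. We get $\|\bh\|_2\le X\|\bA\bh\|_2+Y\|\bh\|_2$ on $\D$, where $\E X^2\le50nK^2$ and $\E Y^2\le2n\gamma^{2J}$. With probability at least $1-\eta/25$, we have $Y\le1/2$, and then $\|\bh\|_2\le2X\|\bA\bh\|_2$ on $\D$. This proves the claim about the null space.

On the same event, \eqref{eq.XY} gives $\langle\bz,\bh\rangle\le(X_{\bz}+2XY_{\bz})\|\bA\bh\|_2$. The factor in parentheses has mean at most $5K+K\sqrt{200n}\,\gamma^J\le6K$. By Markov's inequality, $\bA$ is $14K$-stable in the direction $\bz$ with probability at least $1-3/7-1/25>1/2$. Taking $\eta=1/2$ gives the second bound in \eqref{eq.two}. \qed

\section{Proofs of Propositions \ref{prop.heavy} and \ref{prop.limits}}\label{app.examples}
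\subsection{Proposition \ref{prop.heavy}}
\textit{Upper bound.} Choose $C_1$, depending on the law of $\xi$, so that $G=\{\|\ba\|_\infty\le C_1n^{1/q}\}$ has probability at least $1/2$ for all $n$ and $\gamma:=\E|\xi|\one_{\{|\xi|\le C_1\}}>0$. Given $G$, the entries are independent and symmetric, with absolute means at least $\gamma$. Jensen's and Khintchine's inequalities give $\E[|\langle\ba,\bh\rangle|\mid G]\ge\gamma/\sqrt2$ for unit $\bh$. Hence $\lambda=K_0\sgn(\langle\ba,\bh\rangle)\one_G$, with $K_0=2\sqrt2/\gamma$, is feasible in \eqref{eq.kappa}. With $\bb=\lambda\ba_{\Sbar}$ in \eqref{eq.costl1}, its cost is at most $\max\{K_0^2s,\,C_1K_0\sqrt s\,n^{1/q}\}$.

\textit{Lower bound.} Here $c_1,c_2,c_3>0$ depend only on $K$ and the law of $\xi$. Take $i\in\Sc$ and $\bh=-\sgn(x_i)\be_i\in\D$. Let $\lambda$ be feasible in \eqref{eq.kappa}, and put $F=\{|\lambda|>1/2\}$. Then $\E|\lambda a_i|\one_F\ge1/2$, so $\E a_i^2\one_F\ge1/(4K^2)$. Since $\xi^2$ is integrable, $\PP(F)\ge c_1$. Since $\xi$ has no atom at zero, $\E a_l^2\one_F\ge4c_2$ for every $l$. Therefore
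\begin{align}
\cost(\lambda)\ge\E\|\lambda\ba_{\Sc}\|_2^2\ge c_2s .
\end{align}
There are at least $n/2$ coordinates in $\Sbar$. By the assumptions on $\xi$, we can choose $c_3$ so that $u=c_3n^{1/q}$ satisfies $\PP\{\|\ba_{\Sbar}\|_\infty<4u\}\le c_1/2$ for all $n\ge2$. Then $\|\lambda\ba_{\Sbar}\|_\infty\ge2u$ with probability at least $c_1/2$.

For each $\bb$ in \eqref{eq.costl1}, either $\operatorname{ess\,sup}\|\bb\|_\infty\ge u$, or the first term is at least $c_1u^2/2$. In the first case, the maximum in \eqref{eq.costl1} is at least $\sqrt s\,u$. In the second, it is at least $\max\{c_2s,c_1u^2/2\}\gtrsim\sqrt s\,u$. This proves the estimate for $\kappa$. The estimate for $\ms$ follows from Theorem~\ref{thm.kappa} with $p=n$ and $\bar\beta=1$. \qed

\subsection{Proposition \ref{prop.limits}}
(a) Let $\ba$ be standard Gaussian on $\Sc$ and zero elsewhere. On $\D$ we have $\|\bh\|_2\le2\sqrt s\|\bh_{\Sc}\|_2$. With $Cs$ rows, $\|\bA\bh\|_2\ge\|\bh_{\Sc}\|_2/2$ for all $\bh$ with probability at least $1/2$. So $\ms(4\sqrt s)\le Cs$.

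Now let $\bh\in\D$ be the normalization of $\be_i-\bv/s$, where $i\notin\Sc$. Then $\E[\langle\ba,\bh\rangle^2/\|\ba\|_2^2]=\|\bh_{\Sc}\|_2^2/s\le s^{-2}$. By the Cauchy--Schwarz inequality, $\E\lambda\langle\ba,\bh\rangle\ge1$ forces $\cost(\lambda)\ge\E\|\lambda\ba\|_2^2\ge s^2$.

(b) Let $\ba$ be uniform on $\{\sqrt n\,\be_1,\dots,\sqrt n\,\be_n\}$. The choice $\lambda=\langle\ba,\bh\rangle$ has cost $n$. The cone $\D$ is a half-space, so it contains $\be_i$ or $-\be_i$ for each $i$. Stability thus requires that every coordinate be sampled, and the coupon collector bound applies.

(c) Put $N=n-1$, $d=1/(2K^2)$ and $c=d^2/20$. Let $\ba=(1,\sqrt N\be_{\iota})/\sqrt2$, where $\iota$ is uniform on $\{1,\dots,N\}$. This ensemble satisfies \eqref{eq.norm}. Draw $\lceil e^{cN}\rceil$ independent sets $S_i\subset\{1,\dots,N\}$, each containing every index independently with probability $d$. By Chernoff's bound, with probability tending to one,
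\begin{align}\label{eq.design}
dN/2\le|S_i|\le2dN,\qquad|S_i\cap S_l|\le2d^2N\quad\text{for all }i\ne l .
\end{align}
Let $m_1=\lfloor cN/(4d)\rfloor$. Each set avoids any given $m_1$ indices with probability at least $e^{-cN/2}$. So for large $N$, we can fix a family satisfying \eqref{eq.design} such that, with probability greater than $1/2$, some $S_i$ avoids the first $m_1$ sampled indices.

Let $\D$ be the cone generated by the vectors $\bg_i=(\sqrt d,\one_{S_i}/\sqrt{dN})$. If $S_i$ avoids the sample, then $\|\bA\bg_i\|_2=\sqrt{d/2}<\|\bg_i\|_2/K$. Hence $\ms(K)>m_1$.

For coefficients $\bm y\ge\bm0$, \eqref{eq.design} gives $\|\sum_iy_i\bg_i\|_2^2\le3\|\bm y\|_2^2+3d\|\bm y\|_1^2$. Fix a unit vector $\bz$, and let $I=\{i:\langle\bz,\bg_i\rangle>3\sqrt d\}$. Taking $\bm y=\one_I$ shows that $|I|\le1/(2d)$. Let $\bh=\sum_iy_i\bg_i\in\D$, and denote its first coordinate by $h_0=\sqrt d\|\bm y\|_1$. Then
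\begin{align}
\langle\bz,\bh\rangle\le3h_0+\Big\|\sum_{i\in I}y_i\bg_i\Big\|_2\le(3+\sqrt3)h_0+\sqrt3\|\bm y_I\|_2 .
\end{align}
For some $m$ depending only on $d$, with probability at least $1/2$, every $S_i$ with $i\in I$ receives at least $md/4$ of the sampled indices. All entries involved are nonnegative, so on this event $\|\bA\bh\|_2^2\ge\max\{h_0^2/2,\|\bm y_I\|_2^2/8\}$. It follows that $\langle\bz,\bh\rangle\le12\|\bA\bh\|_2$ on $\D$. Thus $\mw(12)\le C_K$. \qed

\begin{thebibliography}{99}
\bibitem{crpw} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{almt} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol.~3, 2014.
\bibitem{stojnic} M.~Stojnic, ``Various thresholds for $\ell_1$-optimization in compressed sensing,'' arXiv:0907.3666, 2009.
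\bibitem{foygel} R.~Foygel and L.~Mackey, ``Corrupted sensing: Novel guarantees for separating structured signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{dhal} S.~Daei, F.~Haddadi, A.~Amini, and M.~Lotz, ``On the error in phase transition computations for compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019; arXiv:1806.10583.
\bibitem{rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\bibitem{bowling} J.~A. Tropp, ``Convex recovery of a structured signal from independent random linear measurements,'' in \emph{Sampling Theory, a Renaissance}. Birkh\"auser, 2015.
\bibitem{gross} D.~Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{ripless} E.~J. Cand\`es and Y.~Plan, ``A probabilistic and RIPless theory of compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
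\bibitem{mendelson} S.~Mendelson, ``Learning without concentration,'' \emph{J. ACM}, vol.~62, 2015.
\bibitem{ahpr} B.~Adcock, A.~C. Hansen, C.~Poon, and B.~Roman, ``Breaking the coherence barrier: A new theory for compressed sensing,'' \emph{Forum Math. Sigma}, vol.~5, 2017.
\bibitem{bbw} C.~Boyer, J.~Bigot, and P.~Weiss, ``Compressed sensing with structured sparsity and structured acquisition,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~46, 2019.
\bibitem{rv} M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, 2008.
\bibitem{bourgain} J.~Bourgain, ``An improved estimate in the restricted isometry problem,'' in \emph{Geometric Aspects of Functional Analysis}. Springer, 2014.
\bibitem{haviv} I.~Haviv and O.~Regev, ``The restricted isometry property of subsampled Fourier matrices,'' in \emph{Geometric Aspects of Functional Analysis}. Springer, 2017.
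\bibitem{liu} Y.-K. Liu, ``Universal low-rank matrix recovery from Pauli measurements,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2011.
\bibitem{ot} S.~Oymak and J.~A. Tropp, ``Universality laws for randomized dimension reduction, with applications,'' \emph{Inf. Inference}, vol.~7, 2018.
\bibitem{projection} ``A projection criterion for Gaussian phase transitions in basis pursuit,'' preprint, arXiv:2612.44452.
\bibitem{lm} G.~Lecu\'e and S.~Mendelson, ``Sparse recovery under weak moment assumptions,'' \emph{J. Eur. Math. Soc.}, vol.~19, 2017.
\bibitem{ks} F.~Krahmer and D.~St\"oger, ``On the convex geometry of blind deconvolution and matrix completion,'' \emph{Comm. Pure Appl. Math.}, vol.~74, 2021.
\bibitem{hoeffding} W.~Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol.~19, 1948.
\bibitem{han} T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inf. Control}, vol.~36, 1978.
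\bibitem{hajek} J.~H\'ajek, ``Asymptotic normality of simple linear rank statistics under alternatives,'' \emph{Ann. Math. Statist.}, vol.~39, 1968.
\bibitem{dudley} R.~M. Dudley, ``Central limit theorems for empirical measures,'' \emph{Ann. Probab.}, vol.~6, 1978.
\bibitem{troppbook} J.~A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol.~8, 2015.
\bibitem{lt} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{bousquet} O.~Bousquet, ``A Bennett concentration inequality and its application to suprema of empirical processes,'' \emph{C. R. Math. Acad. Sci. Paris}, vol.~334, 2002.
\bibitem{be} O.~Bousquet and A.~Elisseeff, ``Stability and generalization,'' \emph{J. Mach. Learn. Res.}, vol.~2, 2002.
\end{thebibliography}
\end{document}
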